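# How Many Labels Can an Error Tolerance Save? Sharp Limits for Sampling-based Semi-supervised Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sampling theoretic approach to semi-supervised learning reconstructs a class indicator from the leading eigenvectors of a graph Laplacian, at a cost of one label per eigenvector. Anis, El Gamal, Avestimehr and Ortega predicted that exact reconstruction needs a constant fraction of the labels, and left open how much is saved by tolerating some error. We answer this up to constant factors. For $n$ points drawn from a smooth density $p$ on $\mathbb R^d$, $d\ge2$, the number of eigenvectors needed for mean squared error $\epsilon$, minimized over the width of the Gaussian kernel, is of order
$$\int\min\{np(x),\ \epsilon^{-d}p(x)^{-d/2}\}\,dx .$$
At fixed $\epsilon$, this grows at least as fast as $n^{(d-1)/(d+2)}$ for every such density, so more unlabeled data require more labels. For planar Gaussian mixtures, it is of order $\min\{n,\sqrt n/\epsilon\}$. For positive densities with regular tails, we show that below this scale no non-increasing local kernel improves on a constant prediction. In the same range, pivoted sampling set selection places at most one label in any fixed bounded region.

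## I. Introduction

Graph-based semi-supervised learning uses unlabeled points to build a space of smooth functions, and labeled points to choose a function from it. In the sampling theoretic version [1]–[4], this space is spanned by the Laplacian eigenvectors below a cutoff frequency. Its dimension is the number of labels needed to identify one of its elements.

Anis, El Gamal, Avestimehr and Ortega [1] connected this dimension to the geometry of the data. They proved that an estimate of the bandwidth of a class indicator converges to the largest density on the class boundary. They conjectured that the fraction of labels needed for exact recovery converges to the probability mass below that density level. This is a large cost, and their closing section anticipates that the real benefit of the approach will appear when some error is allowed.

This raises three questions:

- How far does the number of labels fall when an error $\epsilon$ is tolerated?
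- Can a better kernel reduce it further?
- Can thresholding, or another nonlinear decoder, make better use of the selected labels?

Our contributions are as follows.

- *A sharp formula for label complexity.* We prove matching upper and lower bounds, jointly in $n$ and $\epsilon$, with no assumption on the tails of the density. The lower bound holds even if the kernel width is chosen after seeing all labels.
- *A lower bound for general kernels.* For positive densities with regular tails, every bandlimited signal is nearly constant until the dimension reaches the order given by this formula. This holds simultaneously for all non-increasing kernels with a common tail bound.
- *A lower bound for arbitrary decoders.* In the same range, the selection rule used in [1] spends all labels but at most one on outliers.

Section II describes the model, and Section III reviews related work. Section IV states the results and Section V proves them. Section VI evaluates the formula on specific densities, and Section VII concludes. Nothing below depends on the conjectures in [1].

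## II. Preliminaries

### A. Data model

The points $X_1,\dots,X_n$ are independent with law $P$ and density $p$ on $\mathbb R^d$, $d\ge2$. We always assume:

**(A1)** $\sqrt p$ is $H$-Lipschitz.

This includes every density with a Lipschitz gradient, by Glaeser's inequality $|\nabla p|^2\le2\,\mathrm{Lip}(\nabla p)\,p$ [5]. It implies that $p$ is bounded and vanishes at infinity.

For the separable model, with class $S\subset\mathbb R^d$ and indicator $\mathbf 1_S\in\{0,1\}^n$, we assume:

**(A2)** $P(\mathrm{dist}(x,\partial S)\le\tau)\le C_S\tau$ for all $\tau>0$. Near some point where $p>0$, the set $S$ is one side of a $C^1$ hypersurface.

Two results make no assumption on the labels, and so also cover the nonseparable model. They use instead:

**(A3)** $p$ is positive and differentiable, and $\nabla\sqrt p(x)\to0$ as $|x|\to\infty$.

Gaussian mixtures and Student densities satisfy (A1) and (A3).

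### B. Graph construction

A *kernel* is a non-increasing, left-continuous function $\eta:(0,\infty)\to[0,\infty)$ vanishing at infinity. It defines weights $w_{ij}=\eta(|X_i-X_j|)$ for $i\ne j$ and the Laplacian $L=D-W$. We write $L_\sigma$ when $\eta(s)=e^{-s^2/2\sigma^2}$. This is the Laplacian of [1] up to a scalar, which does not affect label complexity.

Write $\eta(s)=\nu([s,\infty))$ for a positive measure $\nu$. Then
$$g^TLg=\int\mathcal E_r(g)\,d\nu(r),\qquad \mathcal E_r(g):=\sum_{i<j,\ |X_i-X_j|\le r}(g_i-g_j)^2.\tag{1}$$
For the Gaussian kernel, $\int r^a\,d\nu=C_a\sigma^a$ for $a\geq 0$.

### C. Approximate bandwidth, label complexity and label selection

Let $\mathbf u_1,\dots,\mathbf u_n$ be orthonormal eigenvectors of $L$, in order of increasing eigenvalue. For $\theta\ge0$, let $PW_\theta$ be the span of those with eigenvalue at most $\theta$. Denote its dimension by $\mathcal N(\theta)$ and the orthogonal projection onto it by $\Pi_\theta$. For $L=L_\sigma$, define
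$$\omega^\epsilon:=\min\{\theta\ge0:\|\mathbf 1_S-\Pi_\theta\mathbf 1_S\|^2\le\epsilon n\},\qquad k_\epsilon(\sigma):=\mathcal N(\omega^\epsilon).$$
Thus $k_0(\sigma)/n$ is the label complexity of [1].

Bandlimited reconstruction fits an element of $PW_\theta$ to the labels by least squares. A unique solution requires at least $\mathcal N(\theta)$ labels, and error at most $\epsilon n$ requires $\theta\ge\omega^\epsilon$. Hence $k_\epsilon(\sigma)$ labels are necessary, however they are chosen [2, Sec. 3.4]. Conversely, Chen and Price [6] showed that for any $k$-dimensional subspace, weighted least squares on $O(k)$ suitably sampled coordinates has at most twice the optimal squared error, with constant probability. So $O(k_\epsilon(\sigma))$ labels suffice for error $2\epsilon n$.

We consider two rules for selecting $k$ nodes.

- *Pivoted Gaussian elimination* [3] is the rule used in [1]. At step $j$, it takes a nonzero signal in $\mathrm{span}(\mathbf u_1,\dots,\mathbf u_j)$ that vanishes on the nodes already chosen. It then chooses a node where this signal has largest modulus.
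- *Maximum volume selection* chooses $k$ rows of $[\mathbf u_1\cdots\mathbf u_k]$ with largest absolute determinant.

### D. Focus of this paper

Our results are expressed through
$$\Phi(n,\ell):=\int_{\mathbb R^d}\min\{np(x),\ \ell^{-d}p(x)^{-d/2}\}\,dx.\tag{2}$$
The intuition is as follows. An oscillation of wavelength $\rho\gg\sigma$ near $x$ has graph frequency proportional to $p(x)/\rho^2$. A cutoff that resolves length $\ell$ at the class boundary therefore resolves length $\ell\sqrt{p(x)}$ near $x$. This admits $\ell^{-d}p^{-d/2}$ eigenvectors per unit volume, up to a limit of one per data point.

## III. Related work and connections

### A. Eigenvectors of graph Laplacians

The closest qualitative result is due to von Luxburg, Belkin and Bousquet [7]. For a fixed kernel, they showed that unnormalized spectral clustering can fail when the relevant eigenvalues enter the range of the degree function. Zhang and Rohe [8] showed that weakly attached sets create many small eigenvalues in sparse random graphs. The observation that low degrees produce uninformative eigenvectors is thus not new. Our contribution is to find the least number of eigenvectors that any tuning of the kernel must pay for.

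Quantitative spectral convergence results [9], [10] assume a density bounded below on a bounded domain. Divol [11] treats much more general measures, but assumes doubling and a uniform lower bound on the mass of small balls. These results do not cover densities such as Gaussian mixtures.

### B. Number of labels

The eigenvalue count in [1, Thm. 4] is a limit for $\mathbb E\,\mathcal N(\theta)/n$. It does not determine the order of a count that is $o(n)$. The bound in [2] holds on a given graph, but is not evaluated under a data model.

Harmonic interpolation is known to degenerate with few labels [12], with a transition at label rate $\sigma^2$ [13]. That effect comes from spikes at labeled nodes and occurs even for uniform densities. Ours is a property of the bandlimited space, and is present before any label is requested.

The proofs use classical ideas: counting eigenvalues with cubes adapted to a local scale [14], Peetre's $K$-functional, Kato's inequality, and De Giorgi iteration with a nonlocal tail [15]. We prove the versions we need.

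## IV. Main results and discussion

### A. Label complexity with an error tolerance

**Theorem 1.** *Assume (A1) and (A2), and fix $\delta\in(0,1)$. There are positive constants $c,C,\epsilon_0,\sigma_0,n_0$, depending only on $p,S,\delta$, with the following property. For each $n\ge n_0$ and $0<\epsilon\le\epsilon_0$, with probability at least $1-\delta$,*
$$c\,\Phi(n,\epsilon)\ \le\ \min_{0<\sigma\le\sigma_0}k_\epsilon(\sigma)\ \le\ C\,\Phi(n,\epsilon).$$
*The upper bound is attained by a deterministic width $\sigma\asymp(\epsilon^2/n)^{1/(d+2)}$.*

There is no rate condition on $\sigma$, which may lie far below the connectivity scale. Lemma 1 below gives two consequences.

- The optimal fraction of labels tends to zero if and only if $\epsilon n^{1/d}\to\infty$.
- For fixed small $\epsilon$, every density in the model requires at least $c\,n^{(d-1)/(d+2)}$ labels. Section VI shows that this exponent is attained.

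By comparison, the nearest neighbor rule reaches any fixed error with a number of random labels that does not depend on $n$.

### B. General kernels

Fix a function $\psi$ with $\psi(s)\to0$ as $s\to\infty$. Call a kernel *local* if $\eta(s)\le\psi(s)\eta(1)$ for all $s\ge1$. With a suitable $\psi$, this includes all Gaussians with $\sigma\le1$, all kernels supported in a fixed interval, and all powers $s^{-a}$ with $a\ge a_0>0$. Let $\bar g$ denote the mean of the entries of $g$.

**Theorem 2.** *Assume (A1) and (A3), and let $k_n=o(\Phi(n,1))$. There is a sequence $\xi_n\to0$ such that the following holds with probability tending to one. For every local kernel, every $\theta$ with $\mathcal N(\theta)\le k_n$, and every $g\in PW_\theta$,*
$$\|g-\bar g\mathbf 1\|_1\le\xi_n\sqrt n\,\|g\|.\tag{3}$$
*Consequently, for every $f\in\{0,1\}^n$,*
$$\|f-\Pi_\theta f\|^2\ge\|f-\bar f\mathbf 1\|^2-\xi_n^2n.\tag{4}$$

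If instead $k_n/\Phi(n,1)\to\infty$ and (A2) holds, Theorem 1 gives vanishing error with a Gaussian kernel. So $\Phi(n,1)$ separates trivial from asymptotically perfect approximation.

### C. Arbitrary decoders

**Theorem 3.** *Under the assumptions of Theorem 2, fix a bounded set $\mathcal B\subset\mathbb R^d$. There is a sequence $\xi_n\to0$ such that, with probability tending to one, for all $0<\sigma\le1$ and all $g$ spanned by the first $k_n$ eigenvectors of $L_\sigma$,*
$$\max_{X_i,X_j\in\mathcal B}|g_i-g_j|\le\xi_n\|g\|/\sqrt n.\tag{5}$$
*In particular, each selection rule of Section II-C puts at most one of its $k_n$ nodes in $\mathcal B$.*

**Remark 1.** Take three disjoint bounded classes, each of probability at least $\alpha$, where $\alpha$ may be arbitrarily close to $1/3$. Let $\sigma\le1$ depend on the unlabeled points. By Theorem 3, at least two of the classes return only zeros on the selected nodes. A decoder cannot distinguish these two, so it misclassifies at least $(\alpha-o(1))n$ points for one of them. This applies in particular to reconstruction followed by thresholding.

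## V. Proofs

Constants $c,C$ may depend on $p,S,\delta$, but not on $n,\ell,\epsilon$ or the kernel. Given $\ell>0$, set
$$t:=(n\ell^d)^{-2/(d+2)},\qquad \tilde p:=\max(p,t),\qquad \rho:=\ell\sqrt{\tilde p},\qquad m:=n\tilde p\rho^d=(\tilde p/t)^{1+d/2}.$$
Then
$$\Phi(n,\ell)=n\int p/m.\tag{6}$$
Also let $\Omega:=\{p\le t^{1/5}\}$, and define $r_0$ by $nr_0^d=t^{-1/10}$. Since $n(\ell\sqrt t)^d=1/t$, for $t\le1$ we have
$$n^{-1/d}\le r_0=t^{9/(10d)}\ell\sqrt t\le t^{9/(10d)}\min(\ell,\rho).\tag{7}$$

### A. Basic estimates

**Lemma 1.** *$\Phi(n,\ell)$ is non-increasing in $\ell$, and $\ell^d\Phi(n,\ell)$ is non-decreasing. Also,*
$$n\min\{1,t/\|p\|_\infty\}^{1+d/2}\le\Phi\le n,$$
*and $\Phi/n\to0$ as $t\to0$. For small $t$, we have $\Phi\ge cnt^{3/2}$, and $\Omega$ carries at least half of the integral (6).*

*Proof.* The statements before the last sentence follow from (2), (6) and dominated convergence.

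Fix a ball on which $p$ is bounded below, and let $t$ be smaller than this bound. Along each ray from its center, $\sqrt p$ tends to zero. By (A1), the ray has length at least $\sqrt t/(2H)$ in $\{t/4\le p\le t\}$, and this set lies outside the ball. Polar coordinates give $\Phi\ge nP(p\le t)\ge cnt^{3/2}$. The contribution of $\Omega^c$ is at most $nt^{(4/5)(1+d/2)}\le nt^{8/5}$, which is of smaller order. ∎

**Lemma 2.** *If $k$ orthonormal vectors each satisfy $h^TLh\le\theta/2$, then $\mathcal N(\theta)\ge k/2$.*

*Proof.* Each has $\|\Pi_\theta h\|^2\ge1/2$, and these numbers sum to at most $\mathrm{Tr}\,\Pi_\theta$. ∎

For a cube $Q$, write $V_Q(g):=\min_a\sum_{X_i\in Q}(g_i-a)^2$.

**Lemma 3.** *Divide $Q$ into $J^d$ cells of side $s$, each containing between $q>0$ and $\Gamma q$ points. Let $\mathcal E^Q(g)$ be the sum of $(g_i-g_j)^2$ over pairs in equal or face-adjacent cells of $Q$. These pairs are at distance at most $2\sqrt d\,s$, and*
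$$V_Q(g)\le\Gamma J^2\mathcal E^Q(g)/q.$$

*Proof.* In one cell, the squared deviations from the cell mean sum to at most $1/q$ times the energy of its pairs. By Jensen's inequality, two adjacent cells contribute at least $q^2$ times the squared difference of their means. The grid graph on $J^d$ vertices has spectral gap at least $4/J^2$. Apply this to the cell means and add the two estimates. ∎

### B. Smooth signals in the low-density region

The next lemma gives one family of signals that works at all radii $r$. By (1), it therefore works for all kernels.

**Lemma 4.** *For each $\delta>0$ there are $A,t_0>0$ with the following property. Suppose $t\le t_0$, $\Phi=\Phi(n,\ell)\ge A$, and*
$$\tfrac12\tilde p(x)\le\tilde p(y)\le2\tilde p(x)\qquad\text{for }x\in\Omega,\ |y-x|\le4\rho(x).\tag{8}$$
*Then, with probability at least $1-\delta$, there are at least $\Phi/A$ unit vectors with disjoint supports. Each such vector $h$ has a center $x\in\Omega$ for which*
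$$\mathcal E_r(h)\le\begin{cases}0,&r\le2r_0,\\ Anr^{d+2}/\ell^2,&2r_0<r\le\rho(x),\\ AnP(B(x,2r)),&r>\rho(x).\end{cases}\tag{9}$$

*Proof.* **Choosing centers.** Mark each $X_i\in\Omega$ independently with probability $\kappa/m(X_i)$, where $\kappa$ is small. By Lemma 1, the number of marked points is binomial with mean $\mu\ge\kappa\Phi/2$.

Condition on $X_i=x$ being marked. The other points remain independent with law $P$. Write $\rho=\rho(x)$, $m=m(x)$, $B=B(x,2\rho)$ and $K=5(d+2)+1$. For a large constant $M$, call $x$ *good* if conditions (a)–(e) below hold. In bounding their failure probabilities, $c$ and $C$ depend only on $d$.

(a) *No other marked point lies in $B(x,4\rho)$.* Since $np(y)/m(y)\le\rho(y)^{-d}$, condition (8) bounds the failure probability by $C\kappa$.

(b) *$B(x,\rho/4)$ contains at least $m/M$ points.* This is automatic if $m\le M$, because $x$ counts. Otherwise $\tilde p(x)>2t$, so $p\ge\tilde p(x)/2$ on this ball. The number of other points in it is binomial with mean at least $cm$. Chebyshev's inequality bounds the failure probability by $C/M$.

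(c) *For every $s$, the ball $B(x,s)$ contains at most $MnP(B(x,s))$ other points.* Daniels' theorem [16] states that the empirical distribution function of a uniform sample satisfies $\Pr(\sup_uF_N(u)/u\ge M)=1/M$. Applied to the variables $P(B(x,|X_j-x|))$, it bounds the failure probability by $1/M$.

(d) *For every $r\le\rho$, the number $U_r$ of pairs of other points in $B$ at distance at most $r$ is at most $2^dMm^2(r/\rho)^d$.* For $r=2^{-k}\rho$, put $\mu_k=m^22^{-kd}$. Disjoint pairs are independent, so (8) gives
$$\mathbb EU_r\le C\mu_k,\qquad \mathrm{Var}\,U_r\le C(\mu_k+\mu_k^2/m).$$
Let $k_0$ be the first index with $\mu_k\le1/M$. At that scale, and hence at all smaller ones, $U_r=0$ except with probability $C/M$. The probability that $U_r>M\mu_k$ for some $k<k_0$ is at most
$$CM^{-2}\sum_{k<k_0}(\mu_k^{-1}+m^{-1})\le CM^{-2}(2M+k_0/m)\le C/M,$$
because $m\ge1$ and $k_0\le1+\log_2(Mm^2)$. Monotonicity covers intermediate radii.

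(e) *$B$ contains no chain of $K+1$ distinct other points with consecutive distances at most $2r_0$.* The expected number of such chains is at most
$$Cm\,(Cn\tilde p(x)r_0^d)^K\le Ct^{-1-d/2}\,t^{K/10}=Ct^{1/10}.$$

Choose $\kappa,M,t_0$ so that these failure probabilities sum to at most $\delta/8$. By Markov's inequality, fewer than $\mu/4$ marked points are bad, except with probability $\delta/2$. For large $A$, at least $\mu/2$ points are marked, except with probability $\delta/2$. This leaves at least $\kappa\Phi/16$ good centers.

**Constructing signals.** Join points at distance at most $2r_0$, and call the components *clusters*. For a good center $x$, put $\phi(y)=(1-|y-x|/\rho)_+$. Let $h_j$ be the minimum of $\phi$ over the cluster of $X_j$. Then $h$ is supported in $B(x,\rho)$, and these supports are disjoint by (a). Also $\mathcal E_r(h)=0$ for $r\le2r_0$.

Put $K'=4K+4$. By (7), we may assume $K'r_0\le\rho/4$. The cluster of any point of $B(x,\rho)$ lies within $K'r_0$ of that point. Otherwise $B$ would contain a self-avoiding path with $2K+2$ edges, and deleting $X_i$ would leave a chain forbidden by (e). Thus
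$$0\le\phi(X_j)-h_j\le K'r_0/\rho\quad\text{for all }j.$$
In particular $h\ge1/2$ on $B(x,\rho/4)$, so $\|h\|^2\ge m/(4M)$ by (b).

For $2r_0<r\le\rho$, each contributing pair lies in $B$ and has $|h_j-h_l|\le(1+K')r/\rho$. By (c) and (d), there are at most $Cm^2(r/\rho)^d$ such pairs. Therefore
$$\mathcal E_r(h)/\|h\|^2\le Cm(r/\rho)^{d+2}=Cnr^{d+2}/\ell^2.$$
For $r>\rho$, each point of the support has at most $MnP(B(x,2r))$ neighbors within distance $r$, by (c). The inequality $(h_j-h_l)^2\le h_j^2+h_l^2$ gives the last case of (9). Normalizing $h$ completes the proof. ∎

### C. Energy of the class indicator

In this subsection and the next, we assume (A2) and write $f=\mathbf 1_S$.

**Lemma 5.** *With probability $1-o(1)$, the following holds for all $b,\tau\ge n^{-1/d}$, $\sigma\le b$ and $\theta\ge0$. The projection $g=\Pi_\theta f$ for $L_\sigma$ satisfies*
$$g^TL_\sigma g+\theta\|f-g\|^2\le C\big(\theta n\tau+n^2b^{d+2}/\tau\big).\tag{10}$$

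*Proof.* The left side equals $f^T\min(L_\sigma,\theta)f$. Since $L_\sigma\preceq L_b$, it is at most
$$2\theta\|f-\tilde f\|^2+2\tilde f^TL_b\tilde f$$
for any vector $\tilde f$. If $\tau>1$, take $\tilde f=0$. Otherwise take $\tilde f_i=\min\{1,\mathrm{dist}(X_i,S^c)/\tau\}$.

For $u,r\in[n^{-1/d},1]$, let $N(u)$ count the points within $u$ of $\partial S$. Let $Y(u,r)$ count the ordered pairs of distinct points at distance at most $r$ whose first point is within $u$ of $\partial S$. The mean and variance of $N(u)$ are at most $Cnu$. Also
$$\mathbb EY\le Cn^2ur^d,\qquad\mathrm{Var}\,Y\le C(n^2ur^d+n^3ur^{2d}).$$
By Chebyshev's inequality, $N(u)\le Cnu$ and $Y(u,r)\le Cn^2ur^d$ except with probability $C/(nu)\le Cn^{-1/2}$. A union bound over $O(\log^2n)$ dyadic pairs makes these estimates simultaneous.

Thus $\|f-\tilde f\|^2\le Cn\tau$. For $n^{-1/d}\le r\le1$,
$$\mathcal E_r(\tilde f)\le\min(1,r/\tau)^2\,Y(\max(\tau,r),r)\le Cn^2r^{d+2}/\tau.$$
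The final bound is trivial for $r>1$. By monotonicity, $\mathcal E_r(\tilde f)\le Cn^2\max(r,b)^{d+2}/\tau$ for all $r$. Integrating with (1) gives (10). ∎

**Lemma 6.** *For each $\delta>0$ there are $c_0,b_0,t_0\in(0,1)$ with the following property. Suppose $t\le t_0$ and $0<u\le\min(\ell,b_0)$. With probability at least $1-\delta$, for all $b\in[r_0,b_0]$ and all $g$ with $\|g-f\|^2\le c_0nu$,*
$$\mathcal E_b(g)\ge c_0n^2b^{d+2}/\max(u,b).$$

*Proof.* In suitable coordinates near the point in (A2), $S$ is the region above a $1$-Lipschitz graph, and $p\ge p_0>0$. Choose a dyadic $s$ with $b/(4\sqrt d)<s\le b/(2\sqrt d)$. Put $J=\lceil u/s\rceil$ and $q=p_0ns^d/2$.

For small $b_0$, this neighborhood contains $\asymp s^{1-d}$ disjoint vertical stacks, each made of $2J+d$ cells of side $s$, whose bottom $J$ cells lie in $S^c$ and whose top $J$ cells lie in $S$. Call a stack *full* if each of its cells contains at least $q$ points.

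By Chernoff's bound, a stack fails to be full with probability at most $(2J+d)e^{-q/4}$. Here $J\le1+C\ell/r_0\le C/t$. Also $q\ge ct^{-1/10}$, and $q$ grows geometrically over dyadic $s$. The sum of these probabilities over $s$ therefore tends to zero with $t$. By Markov's inequality, with probability at least $1-\delta$, at least half of the stacks are full at every scale.

The number of stacks on which $g-f$ has squared norm at least $qJ/16$ is at most $32c_0s^{1-d}/p_0$. For small $c_0$, this is at most a quarter of the stacks.

In every other full stack, $g$ has mean below $1/4$ on some bottom cell and above $3/4$ on some top cell. By Jensen's inequality and Cauchy–Schwarz, the stack contributes at least $q^2/(4(2J+d))$ to $\mathcal E_b(g)$. Sum over these stacks and use $Js\le2\max(u,b)$, decreasing $c_0$ if necessary. ∎

### D. Proof of Theorem 1

We apply the lemmas with a fixed fraction of $\delta$ in place of $\delta$.

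**Lower bound.** Put $u=\epsilon/c_0$ and $\ell=\gamma u$. We will choose a large $\gamma$, then small $t_1$ and $\sigma_0\le b_0$. We then take $\epsilon_0$ so small that $\ell\le\min\{\sigma_0,1/(16H)\}$. Since $\sqrt{\tilde p}$ is $H$-Lipschitz, (8) holds.

Suppose first that $t\le t_1$. We may assume $\Phi(n,\ell)\ge A$, since otherwise $k_\epsilon\ge1$ suffices. By (A1), $P(B(x,2r))\le Cr^d(\tilde p(x)+H^2r^2)$. On $\Omega$, we have $\rho^2/\ell^2=\tilde p\le t^{1/5}$. Hence the vectors of Lemma 4 satisfy
$$\mathcal E_r(h)\le Cnr^d\min\{r^2/\ell^2,\ t^{1/5}+r^2\}\quad\text{for all }r.\tag{11}$$

Fix any $\sigma\le\sigma_0$, and put
$$b=\max(\sigma,r_0)\le\sigma_0,\qquad z=e^{-b^2/2\sigma^2}.$$
For $s\ge2r_0$,
$$e^{-s^2/2\sigma^2}\le e\,z^2e^{-s^2/4b^2}.$$
Indeed, if $b=\sigma$ then $ez^2=1$. If $b=r_0$, then $e^{-s^2/4\sigma^2}$ is bounded both by $z^2$ and by $e^{-s^2/4b^2}$. Since $h$ is constant across edges of length at most $2r_0$, (1) and (11) give
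$$h^TL_\sigma h\le ez^2\,h^TL_{\sqrt2b}\,h\le C_1z^2nb^d\min\{b^2/\ell^2,\ t^{1/5}+b^2\}.\tag{12}$$

Now let $\theta=\omega^\epsilon$ and $g=\Pi_\theta f$. Lemmas 5 and 6 give, for all $\tau\ge b$,
$$\frac{c_0zn^2b^{d+2}}{\max(u,b)}\le z\,\mathcal E_b(g)\le g^TL_\sigma g\le C\Big(\theta n\tau+\frac{n^2b^{d+2}}\tau\Big),$$
where we may take $C\ge1$. Choosing $\tau=2C\max(u,b)/(c_0z)$ yields
$$\theta\ge c_1z^2nb^d\min\{b^2/u^2,\ 1\}.\tag{13}$$

The factor $z^2$ appears in both (12) and (13), so the comparison is uniform in $\sigma$. Neither $C_1$ nor $c_1$ depends on $\gamma$. Choose
$$\gamma^2\ge\max\{1,2C_1/c_1\},\qquad t_1^{1/5}+\sigma_0^2\le c_1/(2C_1).$$
Then $h^TL_\sigma h\le\theta/2$ for every $h$. By Lemmas 1 and 2,
$$k_\epsilon(\sigma)\ge\Phi(n,\ell)/(2A)\ge c\,\Phi(n,\epsilon).$$
The events used do not depend on $\sigma$.

If $t>t_1$, increase $\epsilon$ to the value $\epsilon'\asymp n^{-1/d}$ at which $t=t_1$. For large $n$, we have $\epsilon'\le\epsilon_0$. Then
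$$k_\epsilon(\sigma)\ge k_{\epsilon'}(\sigma)\ge c\,\Phi(n,\epsilon')\ge c'n\ge c'\Phi(n,\epsilon).$$

**Upper bound.** Now put $\ell=\kappa\epsilon$ for a small constant $\kappa$, so that $H\sqrt d\,\ell\le1$. Let $\sigma=\ell\sqrt t$. Then $n\sigma^{d+2}=\ell^2$ and $n\sigma^d=1/t$, and $\sigma\le\sigma_0$ for large $n$.

If $t>1$, then $\Phi(n,\epsilon)\ge cn$ and there is nothing to prove. Otherwise, let $\theta=e^{-2d}/256$. Lemma 5 with $b=\sigma$ and $\tau=\ell$ gives $\|f-\Pi_\theta f\|^2\le Cn\ell$, which is at most $\epsilon n$ for small $\kappa$. It remains to bound $\mathcal N(\theta)$.

Consider the dyadic hierarchy of cubes of side $J\sigma$, $J=1,2,4,\dots$. Select the maximal cubes on which $p\ge J^2t$. They are disjoint, and by (A1) they cover $\{p\ge4t\}$. The parent of a selected cube contains a point with $\sqrt p<2J\sqrt t$. So, again by (A1),
$$J^2t\le p\le16J^2t\quad\text{on a selected cube}.$$
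The number of selected cubes is therefore at most $\int_{p\ge t}(4/(\ell\sqrt p))^d\le4^d\Phi(n,\ell)$.

Each cell of side $\sigma$ in such a cube has expected occupancy in $[J^2,16J^2]$. Call the cube *regular* if all its occupancies lie in $[J^2/2,32J^2]$. It is irregular with probability at most $2J^de^{-J^2/8}$. By Cauchy–Schwarz, its number of points $N_Q$ satisfies
$$\mathbb E[N_Q\mathbf 1_{\text{irregular}}]\le CJ^{d+2}(2J^de^{-J^2/8})^{1/2}\le C.$$

Suppose $g$ vanishes outside the regular cubes and has mean zero on each of them. Lemma 3 gives $g^TL_\sigma g\ge e^{-2d}\|g\|^2/128=2\theta\|g\|^2$. Hence $\mathcal N(\theta)$ is at most the codimension of this space, and
$$\mathbb E\,\mathcal N(\theta)\le C\Phi(n,\ell)+nP(p<4t)\le C\Phi(n,\ell)\le C\kappa^{-d}\Phi(n,\epsilon).$$
Markov's inequality completes the proof. ∎

### E. Proof of Theorem 2

Fix $\delta\in(0,1/2)$. We prove (3) with $6\delta$ in place of $\xi_n$, with probability at least $1-2\delta$ for large $n$. A diagonal argument then gives $\xi_n\to0$.

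Choose a cube $Q=[-2^j,2^j]^d$ with $P(Q^c)<\delta^2$. Let $\ell\ge1$ be a large constant, to be fixed below. As $n\to\infty$, we have $t,r_0\to0$, while $nr_0^d$ grows as a power of $n$.

The density is bounded below on $Q$. By Chernoff's bound, with probability tending to one, all dyadic cells in $Q$ of side $s\ge r_0/(4\sqrt d)$ contain $\asymp ns^d$ points, and at most $\delta^2n$ points lie outside $Q$. Lemma 3 then gives
$$\mathcal E_r(g)\ge c_Qn\min(r,1)^{d+2}V_Q(g)\quad\text{for all }r\ge r_0,\tag{14}$$
where $c_Q$ does not depend on $\ell$. For any kernel, it follows that
$$g^TLg\ge c_Q\Lambda V_Q(g),\qquad\Lambda:=n\int_{r\ge r_0}\min(r,1)^{d+2}d\nu(r)\ge n\eta(1).\tag{15}$$

Choose $R\ge1$ with $\psi(R)\le\ell^{-2}$. By (A3), the set $\Omega$ recedes to infinity. Thus $\sqrt p$ is $H_n$-Lipschitz on $B(x,2R)$ for all $x\in\Omega$, with $H_n\to0$. Also $\rho\to0$ uniformly on $\Omega$, and $\Phi(n,\ell)\to\infty$. So Lemma 4 applies for large $n$.

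For $x\in\Omega$ and $\rho(x)<r\le R$,
$$P(B(x,2r))\le Cr^d(\tilde p(x)+H_n^2r^2)\le C\min(r,1)^{d+2}/\ell^2.$$
For $r\le1$, the last step uses $\tilde p(x)\le r^2/\ell^2$. For $r>1$, it uses $R^d(t^{1/5}+H_n^2R^2)\to0$. When $r>R$, we use $\mathcal E_r(h)\le n$. Integrating (9), every local kernel satisfies
$$h^TLh\le C\Lambda/\ell^2+n\eta(R)\le C_2\Lambda/\ell^2.$$

Put $\Theta=2C_2\Lambda/\ell^2$. By Lemmas 1 and 2,
$$\mathcal N(\Theta)\ge\ell^{-d}\Phi(n,1)/(2A)>k_n.\tag{16}$$
Thus $\mathcal N(\theta)\le k_n$ forces $0\le\theta<\Theta$, and in particular $\Lambda>0$.

Now fix $\ell$ with $2C_2/(c_Q\ell^2)\le\delta^2$. Suppose $\Lambda>0$ and $g\in PW_\Theta$, and let $a$ be the mean of $g$ on $Q$. Then $|a|\le2\|g\|/\sqrt n$. By (15), and Cauchy–Schwarz inside and outside $Q$,
$$V_Q(g)\le\delta^2\|g\|^2,\qquad\|g-a\mathbf 1\|_1\le(2\delta+2\delta^2)\sqrt n\|g\|\le3\delta\sqrt n\|g\|.\tag{17}$$
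Replacing $a$ by $\bar g$ at most doubles the last bound, which proves (3).

For (4), apply (3) to the mean-zero signal $g=\Pi_\theta(f-\bar f\mathbf 1)$. This gives
$$\|g\|^2=g^T(f-\bar f\mathbf 1)\le\|g\|_1\le\xi_n\sqrt n\|g\|,$$
and Pythagoras' theorem completes the proof. ∎

### F. Proof of Theorem 3

We turn (17) into a pointwise estimate. Write $Q_a=[-a,a]^d$, and fix an integer $N$ with $\mathcal B\subset Q_N$.

**Lemma 7.** *There are $c_3,C_3>0$, depending only on $p$ and $N$, such that the following holds with probability tending to one. If $\sigma\le1$, $n\sigma^d\ge\log^2n$, and $v\ge0$ satisfies $L_\sigma v\le c_3n\sigma^{d+2}v$ entrywise, then*
$$\max_{X_i\in Q_N}v_i\le C_3\Big(\frac{\|v\|_1}n+\Big(\frac1n\sum_{X_i\in Q_{N+2}}v_i^2\Big)^{1/2}\Big).$$

*Proof.* See the Appendix.

Keep the setting of Section V-E, with $Q\supset Q_{N+2}$. Let $g$ be spanned by the first $k_n$ eigenvectors. By (16), $g\in PW_\Theta$. Gaussian kernels have $\Lambda>0$, so (17) holds.

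**Case $\sigma\le r_0/\log n$.** The vectors of Lemma 4 satisfy $h^TL_\sigma h\le ne^{-2r_0^2/\sigma^2}$. By Lemma 2, the first $k_n$ eigenvalues are at most twice this. Since $g^TL_\sigma g\ge e^{-r_0^2/2\sigma^2}\mathcal E_{r_0}(g)$, (14) gives
$$V_Q(g)\le Cr_0^{-d-2}e^{-\frac32\log^2n}\|g\|^2=o(1/n)\,\|g\|^2.$$
This implies (5).

**Case $r_0/\log n<\sigma\le1$.** Here $n\sigma^d\ge\log^2n$ for large $n$. Put $\lambda=c_3n\sigma^{d+2}$. Since $\Lambda\le Cn\sigma^{d+2}$, we may choose $\ell$ so large that also $\Theta\le\delta\lambda$. With entrywise absolute values, define
$$v=\sum_{j\ge0}\big|(L_\sigma/\lambda)^j(g-a\mathbf 1)\big|.$$
The terms with $j\ge1$ have total Euclidean norm at most $2\delta\|g\|$. The triangle inequality gives Kato's inequality $L_\sigma|\phi|\le|L_\sigma\phi|$ for every $\phi$. Hence $L_\sigma v\le\lambda v$. Lemma 7 and (17) yield
$$\max_{X_i\in\mathcal B}|g_i-a|\le\max_{X_i\in Q_N}v_i\le8C_3\delta\|g\|/\sqrt n.$$
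As $C_3$ does not depend on $\delta$, this proves (5).

Finally, suppose a selection rule chooses two nodes in $\mathcal B$. Then some nonzero $g$ in the span vanishes at one of them and attains its largest modulus at the other. For elimination, take the signal that selected the later node. For maximum volume, take the interpolant equal to one at one of the two nodes and zero at all other selected nodes. By Cramer's rule, its entries have modulus at most one. In both cases the oscillation on $\mathcal B$ is at least $\|g\|_\infty\ge\|g\|/\sqrt n$, contradicting (5). ∎

## VI. Evaluation on specific densities

Let $F(t)=P(p\le t)$ and $t=(n\epsilon^d)^{-2/(d+2)}$. Splitting (6) into dyadic density levels gives
$$nF(t)\le\Phi(n,\epsilon)\le nF(t)+n\sum_{j\ge0}2^{-j(1+d/2)}F(2^{j+1}t).$$
Suppose $F(t)\asymp t^a\log^b(1/t)$ near zero, with $0<a<1+d/2$ and $b\ge0$. For small $t$, the optimal label fraction is then of order
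$$P\big(p\le(n\epsilon^d)^{-2/(d+2)}\big).$$
As in [1], this is the mass of a sublevel set. The level is now set by $n$ and $\epsilon$, and the class boundary affects only the constants.

| Density | Order of $F(t)$ | Order of labels at fixed $\epsilon$ |
|---|---|---|
| Proportional to $(1-\lvert x\rvert^2)_+^2$ | $t^{3/2}$ | $n^{(d-1)/(d+2)}$ |
| Finite Gaussian mixture | $t\log^{d/2-1}(1/t)$ | $n^{d/(d+2)}\log^{d/2-1}n$ |
| Student, $\beta$ degrees of freedom | $t^{\beta/(\beta+d)}$ | $n^{1-2\beta/((d+2)(\beta+d))}$ |

The first and third rows follow by radial integration. For a Gaussian mixture, the upper bound on $F$ follows from the chi-squared tail of each component. For the lower bound, the set $\{t/2\le p\le t\}$ lies at radius $\asymp\sqrt{\log(1/t)}$. Its radial thickness is at least $c/\sqrt{\log(1/t)}$, because $|\nabla\log p|\le C(1+|x|)$.

In particular, for the planar mixture and each of the five boundaries used in the experiments of [1],
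$$\min_{\sigma\le\sigma_0}k_\epsilon(\sigma)\asymp\min\{n,\ \sqrt n/\epsilon\}.$$

## VII. Discussions and future work

An error tolerance reduces the label complexity of bandlimited reconstruction to order $\Phi(n,\epsilon)$, and no further. At fixed tolerance, the fraction of labels vanishes, which supports the expectation in [1]. Their number, however, grows polynomially with the unlabeled sample. The cause is that a cutoff high enough to resolve the class boundary resolves low-density regions much more finely.

Theorems 1 and 2 concern squared error before thresholding, for any labeled set. Theorem 3 covers any decoder, for two selection rules. We have not proved a lower bound for thresholded reconstruction from an arbitrary labeled set. Our results also concern the unnormalized Laplacian studied in [1]. Normalized Laplacians and nearest neighbor graphs relate density to frequency differently, and the analogue of (2) for them remains to be determined.

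## Appendix: Proof of Lemma 7

Constants here depend only on $p$ and $N$. Choose a dyadic $s\in(\sigma/2,\sigma]$. By Chernoff's bound, with probability tending to one, all cells of side $s$ in $Q_{N+2}$ contain $\asymp n\sigma^d$ points, simultaneously for all admissible $\sigma$. Summing over cells gives, for $X_i\in Q_{N+2}$,
$$D_{ii}\ge cn\sigma^d,\qquad\sum_{X_l\in Q_{N+2}}w_{il}\big(1+|X_i-X_l|^2/\sigma^2\big)\le Cn\sigma^d.\tag{18}$$
Choose $c_3$ so that $\lambda:=c_3n\sigma^{d+2}\le D_{ii}/2$ at these nodes. By homogeneity, it suffices to prove $v\le C$ on $Q_N$ when
$$\|v\|_1\le n,\qquad\sum_{X_i\in Q_{N+2}}v_i^2\le\epsilon_1n,$$
where $\epsilon_1$ is a small constant.

**Energy estimate.** For $j\ge0$, put
$$Q^j=Q_{N+1+2^{-j}},\qquad v^{(j)}=(v-1+2^{-j})_+,\qquad y_j=\frac1n\sum_{X_i\in Q^j}(v_i^{(j)})^2.$$
Fix $j$, and let $\phi=v^{(j+1)}$ and $\chi_i=(1-2^{j+2}\,\mathrm{dist}(X_i,Q^{j+1}))_+$. Where $\phi>0$, we have
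$$v^{(j)}\ge2^{-j-1},\qquad v\le2^{j+2}v^{(j)},\qquad L_\sigma\phi\le L_\sigma v\le\lambda v.$$
With entrywise products,
$$(\chi\phi)^TL_\sigma(\chi\phi)=(\chi^2\phi)^TL_\sigma\phi+\sum_{i<l}w_{il}\phi_i\phi_l(\chi_i-\chi_l)^2.$$

The first term is at most $2^{j+2}\lambda ny_j$. By (18), pairs inside $Q^j$ contribute at most $C4^jn^2\sigma^{d+2}y_j$ to the sum. Every other contributing pair joins the support of $\chi$ to the complement of $Q^j$. Its length is at least $2^{-j-2}$, so its weight is at most $C(2^j\sigma)^{d+2}$. Using $\|\phi\|_1\le n$ and $\sum_{X_i\in Q^j}\phi_i\le2^{j+1}ny_j$, we obtain
$$(\chi\phi)^TL_\sigma(\chi\phi)\le C2^{(d+3)j}n^2\sigma^{d+2}y_j.\tag{19}$$

**Iteration.** Put $G=2^{d(d+5)/2}$, and suppose $\sigma^d\le y_j\le\epsilon_1G^{-j}$. The support of $\chi\phi$ has at most $4^{j+1}ny_j$ points. Tile $Q_{N+2}$ by dyadic cubes of side $a\asymp(4^jy_j)^{1/d}$. Choose the implied constant so that $a\ge s$ and each tile contains at least twice that many points. For small $\epsilon_1$, we have $a\le1$, so this tiling exists.

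On each tile $T$, the vector $\chi\phi$ vanishes at half of the points or more. Its squared norm on $T$ is therefore at most $2V_T(\chi\phi)$. Lemma 3 and (19) give
$$y_{j+1}\le\frac{Ca^2}{n^2\sigma^{d+2}}(\chi\phi)^TL_\sigma(\chi\phi)\le C2^{(d+5)j}y_j^{1+2/d}\le\epsilon_1G^{-j-1},$$
provided $C\epsilon_1^{2/d}\le1/G$. Since $y_0\le\epsilon_1$, some $y_j$ must be less than $\sigma^d$. Hence
$$\sum_{X_l\in Q_{N+1}}(v_l-1)_+^2\le n\sigma^d.\tag{20}$$

**Pointwise bound.** For $X_i\in Q_N$, the inequalities $L_\sigma v\le\lambda v$ and $\lambda\le D_{ii}/2$ give
$$v_i\le2+\frac2{D_{ii}}\sum_lw_{il}(v_l-1)_+.$$
By Cauchy–Schwarz, (18) and (20), the points in $Q_{N+1}$ contribute at most $Cn\sigma^d$ to this sum. The remaining points contribute at most $e^{-1/(2\sigma^2)}\|v\|_1\le Cn\sigma^d$. Since $D_{ii}\ge cn\sigma^d$, we conclude that $v_i\le C$. ∎
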